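# Sharp Bias Bounds for Stochastic Gradient Methods with Block Diagonal Matrix Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive gradient methods are biased because their preconditioner is correlated with the gradient noise. The non-convex convergence theorem of Yun, Lozano and Yang for block diagonal methods pays for this correlation with the total variation of the preconditioner. We prove a stronger theorem that pays only for the square of a conditional covariance. We then determine the stationarity error of block diagonal Adam at small stepsizes. For all $\beta_1,\beta_2\in[0,1)$, all block sizes and smooth sample losses, its worst-case order is
$$\frac{(1-\beta_1)\sqrt{1-\beta_2}}{1-\beta_1\beta_2}\cdot\frac{\sigma^2}{\delta},$$
where $\sigma^2$ is the minibatch variance and $\delta$ is the stability constant. The upper bound needs neither bounded gradients nor convexity. The lower bound matches it up to absolute constants when $\sigma\le\delta$, and up to a power of $1+\sigma/\delta$ in general. In particular, a gradient of norm $\varepsilon$ is reached with a minibatch of size $O(1/\varepsilon)$, or with $1-\beta_1$ of order $\varepsilon$. Earlier non-convex analyses ask for $1/\varepsilon^2$ and $\varepsilon^2$.

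## 1 Introduction

Deep networks are usually trained with variants of stochastic gradient descent (SGD) that rescale the gradient using its history, such as AdaGrad [1] and Adam [2]. These methods use a diagonal preconditioner. Yun, Lozano and Yang [3] proposed to keep the interactions inside small groups of coordinates, which makes the preconditioner $A_t$ block diagonal. Extending the diagonal analysis of [4], their main theorem states that for bounded gradients
$$\sum_{t\le T}\mathbb E\langle\nabla f(x_t),A_t\nabla f(x_t)\rangle\ \lesssim\ 1+\underbrace{\sum_{t}\mathbb E\|A_tg_t\|^2}_{\text{Term A}}+\underbrace{\sum_t\mathbb E\,Q_t}_{\text{Term B}}+\sum_t\mathbb E\,Q_t^2,\tag{1}$$
where $Q_t=\|A_t-A_{t-1}\|$. Term A is also present for SGD. Term B is the price of adaptivity, and some such price is necessary because Adam can fail to converge [5].

Later work gives three ways to reach a gradient of norm $\varepsilon$ on non-convex problems. One can take minibatches of size $M\gtrsim\varepsilon^{-2}$ [3, 6]. One can take $1-\beta_2\lesssim\varepsilon^2$, at a cost in the dimension [7]. Or one can take $1-\beta_1\lesssim\varepsilon^2$ [8, 9]. For matrix preconditioners, [10] gives a unified analysis without momentum, and [11] allows momentum under a noise condition stronger than bounded variance. The closest result with momentum and bounded variance is [12], which analyzes Shampoo with $1-\beta_1\asymp T^{-1/2}\asymp\varepsilon^2$.

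Finer estimates are known for diagonal Adam on strongly convex problems. Dereich and Jentzen [13] study the mean field of Adam. For bounded data, $\beta_1^2<\beta_2$ and large $M$, [14] bounds the limiting distance to the minimizer by $O((1-\beta_2)/M)$. That bound shows no gain from $\beta_1$. We know of no earlier non-convex bound that is sharp in $\beta_1$, $\beta_2$ and $M$ together, even for diagonal Adam.

**Contributions.**

- We prove a convergence theorem for arbitrary adaptive preconditioners with momentum (Theorem 1). It implies (1) with Term B replaced by $\sum_t\mathbb E\min\{Q_t,Q_t^2/\lambda_{\min}(A_t)\}$ (Corollary 1). The exponent 2 is optimal.
- We give a finite-time bound for block diagonal Adam for all $\beta_1,\beta_2$, with constants independent of the dimension and the block sizes (Theorem 2). For fixed $\beta_2$, the limiting squared gradient is $O((1-\beta_1)^2/M^2)$. The analysis of [8] gives $O((1-\beta_1)/M)$.
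- We prove a matching lower bound (Theorem 3). We also show that the quadratic gain from momentum fails if the noise is only assumed to be a martingale difference sequence (Proposition 1).

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|y\|_A^2=\langle y,Ay\rangle$. The symbol $\mathbb E_t$ denotes expectation given the history up to step $t$. We abbreviate $h_t=\nabla f(x_t)$, $\zeta_t=g_t-h_t$ and $\Delta=f(x_1)-\inf f$. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

## 2 Adaptive Gradient Methods with Block Diagonal Matrix Adaptation

Partition the $d$ coordinates into $r$ blocks, and let $y^{(j)}$ be the part of $y\in\mathbb R^d$ in block $j$. Let $\mathcal G(y)$ be the block diagonal matrix with blocks $y^{(j)}(y^{(j)})^\top$. For $\delta>0$ put $\phi(V)=(V^{1/2}+\delta I)^{-1}$. We study the method of [3].

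> **Algorithm 1.** Start from $x_1$ and $m_0=0$. For $t=1,2,\dots$, draw a stochastic gradient $g_t$ at $x_t$ and set
> $$m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,\qquad V_t=H_t(\mathcal G(g_1),\dots,\mathcal G(g_t)),$$
> $$A_t=\alpha_t\phi(V_t),\qquad x_{t+1}=x_t-A_tm_t.$$

Here $\alpha_t>0$ and $\beta_{1,t}\in[0,1)$ are deterministic, and $H_t$ returns a block diagonal positive semidefinite matrix. **Block-Adam** is the case
$$\alpha_t=\alpha,\qquad\beta_{1,t}=\beta_1,\qquad V_t=\beta_2V_{t-1}+(1-\beta_2)\mathcal G(g_t),\qquad V_0=0.$$
It is diagonal Adam when $r=d$, full-matrix Adam when $r=1$, and RMSprop when $\beta_1=0$.

**Forecasting the preconditioner.** With momentum, a gradient drawn at time $t$ is also multiplied by $A_{t+1},A_{t+2},\dots$. Its effect therefore depends on a discounted sum of future preconditioners. The auxiliary sequence of [3, 4] approximates this sum by a multiple of the latest preconditioner and pays for each change. We allow any forecast of the sum. This is an instance of the Poisson equation method of stochastic approximation [15].

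## 3 Convergence Analysis

**Convergence for general preconditioners.** The first result needs only the following.

**Assumption 1.** (a) $f$ is bounded below and $\nabla f$ is $L$-Lipschitz. (b) $g_t$ is square integrable and $\mathbb E_{t-1}\zeta_t=0$.

A *forecast* is any bounded adapted sequence $S_1,\dots,S_{T+1}$ of symmetric matrices. Given a forecast, define
$$W_t=(1-\beta_{1,t})S_t,\qquad\bar W_t=\mathbb E_{t-1}W_t,\qquad s_t=\beta_{1,t}(\mathbb E_{t-1}S_t)\,m_{t-1},$$
$$R_t=A_t+\beta_{1,t+1}\mathbb E_tS_{t+1}-S_t,\qquad b_t=\mathbb E_{t-1}[W_t\zeta_t+R_tm_t].$$
We call $R_t$ the *residual* and $b_t$ the *bias*.

**Theorem 1.** *Under Assumption 1, for every forecast, Algorithm 1 satisfies*
$$\sum_{t=1}^T\mathbb E\langle h_t,\bar W_th_t+b_t\rangle\le\Delta+\mathcal A,\tag{2}$$
*where*
$$\mathcal A=L\sum_{t=1}^T\mathbb E\Big[\tfrac12\|A_tm_t\|^2+\|A_tm_t\|\,\|s_{t+1}\|\Big]+\tfrac L2\,\mathbb E\|s_{T+1}\|^2 .$$
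*If every $\bar W_t$ is positive definite, then*
$$\sum_{t=1}^T\mathbb E\|h_t\|_{\bar W_t}^2\le2\Delta+2\mathcal A+\sum_{t=1}^T\mathbb E\|b_t\|^2_{\bar W_t^{-1}}.\tag{3}$$

**Remarks.** The quantity $\mathcal A$ plays the role of Term A. The exact forecast is given by $S_{T+1}=0$ and $S_t=A_t+\beta_{1,t+1}\mathbb E_tS_{t+1}$, and it has zero residual. Its bias is the conditional covariance of the forecast with the current noise. Thus variation of $A_t$ produces no bias unless the noise helps to predict it. The step from (2) to (3) is the usual one for biased SGD [16].

Already the simplest forecast, $W_t=A_t$, improves (1).

**Corollary 1.** *Let Assumption 1 hold, let $\|g_t\|\le G$, and let $\beta_{1,t}\le\beta_1<1$ be non-increasing. With $\lambda_t=\lambda_{\min}(A_t)$,*
$$\sum_{t=1}^T\mathbb E\|h_t\|^2_{A_t}\le C'\Big(1+\sum_{t=1}^T\mathbb E\|A_tg_t\|^2+\sum_{t=2}^T\mathbb E\Big[\min\Big\{Q_t,\frac{Q_t^2}{\lambda_t}\Big\}+Q_t^2\Big]\Big),$$
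*where $C'$ depends only on $\beta_1$ and on upper bounds for $L$, $G$, $\Delta$ and $\|A_1\|$.*

**Remarks.** The gradient bound is Euclidean, which is how it is used in the proofs of [3]. Their additional assumption of bounded steps is not needed. If the eigenvalues of $A_t$ have order $t^{-1/2}$ and $Q_t\lesssim t^{-1/2-a}$ with $0<a<1/4$, then (1) gives $\min_t\mathbb E\|h_t\|^2=O(T^{-a})$. Corollary 1 gives $O(T^{-2a})$.

For AdaGrad with or without momentum, take $\alpha_t=t^{-1/2}$ and $V_t=t^{-1}\sum_{k\le t}\mathcal G(g_k)$. Then $A_t=((tV_t)^{1/2}+\delta\sqrt t\,I)^{-1}$, so Lemma 1 below gives $Q_t=O(1/t)$. Corollary 1 then yields the rate $O(\log T/\sqrt T)$ claimed in [3]. The proof given there uses $\lambda_{\min}(gg^\top)=\|g\|^2$, which fails for blocks of size greater than one.

**Convergence of Block-Adam.** Arrange the blocks into $n$ *layers*, each a union of blocks, and let $y_{[i]}$ be the part of $y$ in layer $i$. Put
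$$\|y\|_{\max}=\max_i\|y_{[i]}\|,\qquad\|y\|_{\rm avg}=\frac1n\sum_i\|y_{[i]}\|.$$
The layers are a device of the analysis only. The choice $n=1$ is always allowed, and then both norms are Euclidean. The choice $n=r$ compares $\delta$ with the noise in single blocks.

**Assumption 2.** $g_t=g(x_t;\xi_t)$ with i.i.d. minibatches $\xi_t$, and:

(a) for all $x$, $\mathbb E\,g(x;\xi)=\nabla f(x)$ and $\mathbb E\|g(x;\xi)-\nabla f(x)\|_{\max}^2\le\sigma^2$;

(b) if $\beta_1>0$, then $g(\cdot\,;\xi)$ is $L$-Lipschitz for every $\xi$.

Condition (b) says that the sample losses are smooth, as assumed in [6, 14]. Define
$$\theta=\frac{(1-\beta_1)\sqrt{1-\beta_2}}{1-\beta_1\beta_2},\qquad\kappa=1+\frac\sigma\delta .$$

**Theorem 2 (RMSprop/Adam).** *Let Assumptions 1 and 2 hold, let $\beta_1,\beta_2\in[0,1)$, and let $\alpha\le(1-\beta_1)\delta/(4\kappa L)$.*

*(i) For $T\ge\Delta/(n\alpha\delta)$, Block-Adam satisfies*
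$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|_{\rm avg}\le C\kappa^2\left(\sqrt{\frac{\delta\Delta}{n\alpha T}}+\sigma\sqrt{\frac{\alpha L}{\delta}}+\frac{\theta\sigma^2}{\delta}\right).$$

*(ii) If also $\|g(x;\xi)\|_{\max}\le G$ for all $x,\xi$, then for every $T$*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le C(G+\delta)\Big(\frac{\Delta}{\alpha T}+\frac{\kappa n\alpha L\sigma^2}{\delta^2}\Big)+Cn(G+\delta)^2\frac{\theta^2\sigma^4}{\delta^4}.$$

**Remarks.** The first two terms in (i) are those of SGD with stepsize $\alpha/\delta$. The third is the whole price of adaptivity. Up to a factor of two,
$$\theta\asymp\sqrt{1-\beta_2}\quad\text{if }\beta_1\le\beta_2,\qquad\theta\asymp\frac{1-\beta_1}{\sqrt{1-\beta_2}}\quad\text{if }\beta_1\ge\beta_2 .$$
So momentum never increases the bias by more than a constant factor. It reduces the bias once its memory is longer than that of $V_t$.

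Take $n=1$ and minibatches of $M$ samples of variance $\sigma_0^2$, so that $\sigma^2=\sigma_0^2/M$. Treat $L,\Delta,\sigma_0,\delta$ as constants. If $\theta/M\lesssim\varepsilon$, then the choice $\alpha\asymp\min\{1-\beta_1,M\varepsilon^2\}$ reaches accuracy $\varepsilon$ with
$$O\Big(\varepsilon^{-4}+\frac{M}{1-\beta_1}\,\varepsilon^{-2}\Big)$$
samples. Each condition in the last column below therefore gives the $O(\varepsilon^{-4})$ complexity of SGD when taken at its threshold. Each is necessary by Theorem 3.

| Held fixed | Earlier non-convex condition | Theorem 2 |
|---|---|---|
| $\beta_1,\beta_2$ | $M\gtrsim\varepsilon^{-2}$ [3, 6] | $M\gtrsim\varepsilon^{-1}$ |
| $M,\beta_2$ | $1-\beta_1\lesssim\varepsilon^2$ [8, 12] | $1-\beta_1\lesssim\varepsilon$ |
| $M,\beta_1$ | $1-\beta_2\lesssim\varepsilon^2$, diagonal and dependent on $d$ [7] | $1-\beta_2\lesssim\varepsilon^2$, any blocks and free of $d$ |

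Theorem 2 of [3] assumes bounded gradients, full-rank blocks, a bounded condition number, $\beta_2$ near one, and geometrically vanishing momentum. As $\alpha\to0$, its bound on the squared gradient has order $\sqrt{1-\beta_2}/M$. Part (ii) gives at most $(1-\beta_2)/M^2$, and it keeps only the first of these assumptions. For RMSprop it does not need smooth sample losses either.

## 4 Lower Bounds

The third term of Theorem 2 cannot be improved, even for convex objectives with additive noise.

**Theorem 3.** *Fix the blocks and layers, $\beta_1,\beta_2\in[0,1)$, $L,\delta,\sigma>0$ and an integer $M\ge1$. Put*
$$\mu=\frac{\theta\sigma^2}{150\,\kappa^2\delta}.$$
*There is $J<\infty$ such that for every $\alpha>0$ some convex problem satisfies Assumptions 1 and 2, has $\Delta=n(\mu^2/(2L)+\alpha\mu J)$, and forces Block-Adam to obey*
$$\mathbb E\|\nabla f(x_t)\|_{\rm avg}\ge\mu/2\qquad\text{for all }t.$$
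*The noise is an average of $M$ i.i.d. terms, each with $\mathbb E\|\cdot\|_{\max}^2\le M\sigma^2$. If $M=1$, then also $\|g(x;\xi)\|_{\max}\le2\sigma/\sqrt{1-\beta_2}$.*

**Remarks.** Let $T\to\infty$ and then $\alpha\to0$. Theorems 2 and 3 place the worst-case error between absolute multiples of $\kappa^{-2}\theta\sigma^2/\delta$ and $\kappa^2\theta\sigma^2/\delta$.

The example uses rare large gradients, as in [5]. Spikes of size $\sigma/\sqrt{1-\beta_2}$ also appear in [17], and leave-one-out calculations for the mean update appear in [13]. The spikes grow as $\beta_2\to1$, so there is no conflict with the bound of [14] for bounded data.

Theorem 3 also shows that the square in Corollary 1 is optimal. Take $\beta_1=\beta_2=0$, $\sigma=M=d=1$ and $\delta$ large. Then $G=2$ and $Q_t/\lambda_t=O(1/\delta)$, while $\mathbb E\|h_t\|^2\gtrsim\delta^{-2}$ for every $\alpha$. Hence $Q_t^2/\lambda_t$ cannot be replaced by $Q_t^p/\lambda_t^{p-1}$ with $p>2$.

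When $\beta_2=0$ we have $\theta=1-\beta_1$. The next result shows that this order needs more than Assumption 1 and bounded noise.

**Proposition 1.** *Let $d=1$, $\beta_2=0$, $\beta_1\ge1/2$ and $0<\sigma\le\delta$. For every $\alpha>0$ there is a convex problem satisfying Assumption 1, with history-dependent noise $|\zeta_t|\le\sigma$, on which Adam has*
$$\mathbb E|f'(x_t)|\ge\frac{\sqrt{1-\beta_1}\,\sigma^2}{5000\,\delta}\qquad\text{for all }t.$$

## 5 Concluding Remarks

We replaced the total variation in the convergence theorem for block diagonal methods by a squared bias, and we found the order of that bias for Adam in terms of $\beta_1$, $\beta_2$ and the minibatch size. Our upper and lower bounds differ by a factor $\kappa^4$, so the sharp dependence on $\delta$ for $\delta\ll\sigma$ is not settled here. In that regime, dimension-dependent bounds such as [7] can be smaller than ours.

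## References

[1] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.

[2] D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

[3] J. Yun, A. C. Lozano, E. Yang. Stochastic gradient methods with block diagonal matrix adaptation. arXiv:1905.10757.

[4] X. Chen, S. Liu, R. Sun, M. Hong. On the convergence of a class of Adam-type algorithms for non-convex optimization. ICLR, 2019.

[5] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

[6] M. Zaheer, S. Reddi, D. Sachan, S. Kale, S. Kumar. Adaptive methods for nonconvex optimization. NeurIPS, 2018.

[7] A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. TMLR, 2022.

[8] Z. Guo, Y. Xu, W. Yin, R. Jin, T. Yang. A novel convergence analysis for algorithms of the Adam family. arXiv:2112.03459.

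[9] H. Li, A. Rakhlin, A. Jadbabaie. Convergence of Adam under relaxed assumptions. NeurIPS, 2023.

[10] S. Xie, T. Wang, B. Wu, Z. Li. A tale of two geometries: Adaptive optimizers and non-Euclidean descent. arXiv:2511.20584.

[11] S. Gratton, Ph. L. Toint. A unified convergence theory for adaptive first-order methods in the nonconvex case, including AdaNorm, full and diagonal AdaGrad and Muon. arXiv:2604.17423.

[12] H. Li, Y. Dong, Z. Lin. Convergence rate analysis of the AdamW-style Shampoo: Unifying one-sided and two-sided preconditioning. arXiv:2601.07326.

[13] S. Dereich, A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078.

[14] S. Dereich, T. Do, A. Jentzen. Uniform a priori bounds and error analysis for the Adam stochastic gradient descent optimization method. arXiv:2603.18899.

[15] A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations.* Springer, 1990.

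[16] A. Ajalloeian, S. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051.

[17] J. Kim. Second-moment memory in coordinatewise Adam. arXiv:2608.15824.

[18] H. Araki, S. Yamagami. An inequality for Hilbert–Schmidt norm. Comm. Math. Phys., 1981.

# Supplementary Materials

## A Proofs of Main Theorems

### A.1 Proof of Theorem 1

All expectations are finite, because $A_t$ and $S_t$ are bounded and $g_t$ is square integrable. Let $\Phi_t=f(x_t)-\langle h_t,s_t\rangle$. Since $m_0=0$, we have $\Phi_1=f(x_1)$.

Smoothness, together with $\|h_{t+1}-h_t\|\le L\|A_tm_t\|$, gives
$$\Phi_{t+1}\le f(x_t)-\langle h_t,A_tm_t+s_{t+1}\rangle+L\Big(\tfrac12\|A_tm_t\|^2+\|A_tm_t\|\|s_{t+1}\|\Big).$$
By the definition of the residual, $A_tm_t+s_{t+1}=(S_t+R_t)m_t$. Expanding $m_t$ in the first product,
$$\mathbb E_{t-1}[(S_t+R_t)m_t]=s_t+\bar W_th_t+b_t .$$
Therefore
$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t-\mathbb E\langle h_t,\bar W_th_t+b_t\rangle+L\,\mathbb E\Big[\tfrac12\|A_tm_t\|^2+\|A_tm_t\|\|s_{t+1}\|\Big].$$
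Smoothness also gives $\inf f\le f(x_{T+1}-s_{T+1})\le\Phi_{T+1}+\frac L2\|s_{T+1}\|^2$. Summing over $t$ proves (2). Inequality (3) follows from $-\langle h_t,b_t\rangle\le\frac12\|h_t\|_{\bar W_t}^2+\frac12\|b_t\|^2_{\bar W_t^{-1}}$. ∎

### A.2 Proof of Corollary 1

We have $\|h_t\|,\|m_t\|\le G$ and $\|\zeta_t\|\le2G$. Set $A_{T+1}=A_T$, $\beta_{1,T+1}=\beta_{1,T}$ and $Q_1=Q_{T+1}=0$. Let $\rho_t=\beta_{1,t}/(1-\beta_{1,t})$, which is non-increasing and at most $\rho=\beta_1/(1-\beta_1)$. Choose $S_t=(1+\rho_t)A_t$. Then $W_t=A_t$ and
$$R_t=\rho_{t+1}\mathbb E_t[A_{t+1}-A_t]-(\rho_t-\rho_{t+1})A_t,\qquad\|s_{t+1}\|\le\rho\big(\|A_tm_t\|+G\,\mathbb E_tQ_{t+1}\big).$$

*Term A.* The momentum recursion gives $\|A_tm_t\|\le\beta_1\|A_{t-1}m_{t-1}\|+GQ_t+\|A_tg_t\|$. By the triangle inequality in $\ell_2$,
$$\sum_t\|A_tm_t\|^2\le\frac{2}{(1-\beta_1)^2}\sum_t\big(\|A_tg_t\|^2+G^2Q_t^2\big).\tag{4}$$
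Hence $\mathcal A\le C'\sum_t\mathbb E[\|A_tg_t\|^2+Q_t^2]$.

*Bias.* For $t\ge2$ we have $\mathbb E_{t-1}[A_{t-1}\zeta_t]=0$, so
$$-\mathbb E\langle h_t,b_t\rangle\le\mathbb E\big[2G\|h_t\|Q_t+\rho G\|h_t\|Q_{t+1}+(\rho_t-\rho_{t+1})G\|A_tm_t\|\big].$$
For $t=1$ the same bound holds with $2G^2\mathbb E\|A_1\|$ added. The last terms sum to at most $\rho G(1+\sum_t\mathbb E\|A_tm_t\|^2)$, which (4) controls.

For the other terms, put $q_t=\min\{Q_t,Q_t^2/\lambda_t\}$. We claim that for $c>0$ and $k\in\{t-1,t\}$,
$$c\|h_k\|Q_t\le\tfrac14\lambda_k\|h_k\|^2+2(cG+c^2)q_t .$$
If $Q_t\ge\lambda_t/2$, then $Q_t\le2q_t$ and the claim is immediate. Otherwise $\lambda_k\ge\lambda_t/2$ and $q_t=Q_t^2/\lambda_t$, and the claim follows from Young's inequality.

Each $h_k$ occurs in two such terms, and $\lambda_k\|h_k\|^2\le\|h_k\|_{A_k}^2$. Since $\mathbb E\|h_k\|_{\bar W_k}^2=\mathbb E\|h_k\|_{A_k}^2$, these contributions are absorbed by the left side of (2). ∎

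### A.3 Technical Lemmas for Theorem 2

We repeatedly use $0\prec\phi(V)\preceq I/\delta$ and the identity
$$\phi(V')-\phi(V)=\phi(V)\big(V^{1/2}-V'^{1/2}\big)\phi(V').\tag{5}$$
The first lemma is the Araki–Yamagami inequality [18] in the form we need.

**Lemma 1.** *Let $Y\succeq0$ be block diagonal and $c_l\ge0$. If $V=Y+\sum_lc_l\mathcal G(u_l)$ and $V'=Y+\sum_lc_l\mathcal G(u_l')$, then*
$$\|V^{1/2}-V'^{1/2}\|_F^2\le2\sum_lc_l\|u_l-u_l'\|^2 .$$
*The same holds on each layer separately.*

*Proof.* Let $E,E'$ be symmetric with orthonormal eigenpairs $(a_i,p_i)$ and $(a_k',p_k')$. Then
$$\big\||E|-|E'|\big\|_F^2=\sum_{i,k}(|a_i|-|a_k'|)^2\langle p_i,p_k'\rangle^2\le\|E-E'\|_F^2 .$$
Apply this to $E=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$ and the analogous $E'$. The upper left block of $|E|$ is $(XX^\top)^{1/2}$, so
$$\|(XX^\top)^{1/2}-(X'X'^\top)^{1/2}\|_F^2\le2\|X-X'\|_F^2 .$$
In block $j$, let $X$ have the columns of $(Y^{(j)})^{1/2}$ and the columns $\sqrt{c_l}\,u_l^{(j)}$, and define $X'$ likewise. Summing over the blocks proves the lemma. ∎

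Our forecast predicts the future of $V_t$ with the iterate held fixed. Let $\xi_1',\xi_2',\dots$ be fresh minibatches and put $\pi_k=(1-\beta_1)\beta_1^k$, with $0^0=1$. For block diagonal $V\succeq0$ define
$$U_k(x,V)=\beta_2^kV+\sum_{l=1}^k(1-\beta_2)\beta_2^{k-l}\,\mathcal G(g(x;\xi_l')),$$
$$\mathcal W(x,V)=\sum_{k\ge0}\pi_k\,\mathbb E\phi(U_k(x,V)),\qquad\mathcal W^+(x,V)=\sum_{k\ge0}\pi_k\,\mathbb E\phi(U_{k+1}(x,V)).$$
Write $P_t=\phi(V_t)$ and $\Pi_t=\mathcal W^+(x_t,V_{t-1})$. Then
$$\mathcal W(x,V)=(1-\beta_1)\phi(V)+\beta_1\mathcal W^+(x,V),\qquad\mathbb E_{t-1}\mathcal W(x_t,V_t)=\Pi_t.\tag{6}$$
The second identity holds because, given the past, $U_k(x_t,V_t)$ has the law of $U_{k+1}(x_t,V_{t-1})$.

**Lemma 2 (covariance).** $\ |\langle h_t,\mathbb E_{t-1}[\mathcal W(x_t,V_t)\zeta_t]\rangle|\le3n\theta\sigma^2\delta^{-2}\|h_t\|_{\rm avg}$.

*Proof.* The matrix $V_t^\circ=\beta_2V_{t-1}+(1-\beta_2)\mathcal G(h_t)$ is known at time $t-1$. We may therefore subtract $\mathcal W(x_t,V_t^\circ)$ inside the conditional expectation.

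The matrices $U_k(x_t,V_t)$ and $U_k(x_t,V_t^\circ)$ differ in a single summand, of weight $(1-\beta_2)\beta_2^k$. By (5) and Lemma 1, the restriction of $\mathcal W(x_t,V_t)-\mathcal W(x_t,V_t^\circ)$ to layer $i$ has norm at most
$$\frac{\|\zeta_{t[i]}\|}{\delta^2}\sum_k\pi_k\sqrt{2(1-\beta_2)\beta_2^k}=\frac{\|\zeta_{t[i]}\|}{\delta^2}\cdot\frac{\sqrt2\,(1-\beta_1)\sqrt{1-\beta_2}}{1-\beta_1\sqrt{\beta_2}}\le\frac{3\theta\|\zeta_{t[i]}\|}{\delta^2}.$$
The last step uses $1-\beta_1\beta_2\le1-\beta_1^2\beta_2\le2(1-\beta_1\sqrt{\beta_2})$. Now use $\mathbb E_{t-1}\|\zeta_{t[i]}\|^2\le\sigma^2$ and sum over the layers. ∎

The next lemma bounds the residual. The size of $\nabla f(x)$ does not appear on its right side, which is why we need no bound on the gradients.

**Lemma 3 (residual).** *If $\beta_1>0$, then for all $x,x',V,m$,*
$$\big|\langle\nabla f(x),(\mathcal W^+(x',V)-\mathcal W^+(x,V))m\rangle\big|\le\sqrt{2/\delta}\;\kappa L\,\|x-x'\|\,\|m\|_{\mathcal W^+(x',V)}.$$

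*Proof.* Fix $k\ge1$. Let $h=\nabla f(x)$, and let $U=U_k(x,V)$ and $U'=U_k(x',V)$ be built from the same minibatches. Put
$$u_l=g(x;\xi_l'),\qquad c_l=(1-\beta_2)\beta_2^{k-l},\qquad\omega=\sum_{l=1}^kc_l\in(0,1],\qquad\bar u=\frac1\omega\sum_{l=1}^kc_lu_l .$$
In each block $j$, Jensen's inequality gives
$$\omega\,\bar u^{(j)}(\bar u^{(j)})^\top\preceq U^{(j)}\preceq\phi(U^{(j)})^{-2}.$$
Hence $\|\phi(U^{(j)})\bar u^{(j)}\|\le\omega^{-1/2}$, and so
$$\max_j\|(\phi(U)h)^{(j)}\|\le\omega^{-1/2}+\|\bar u-h\|_{\max}/\delta .$$

The matrix $K=U^{1/2}-U'^{1/2}$ is block diagonal. By Lemma 1 and Assumption 2(b), $\|K\|_F\le\sqrt{2\omega}\,L\|x-x'\|$. Thus
$$\|K\phi(U)h\|\le\|K\|_F\max_j\|(\phi(U)h)^{(j)}\|\le\sqrt2\,L\|x-x'\|\Big(1+\frac{\|\bar u-h\|_{\max}}\delta\Big).$$
By convexity, $\mathbb E\|\bar u-h\|_{\max}^2\le\sigma^2$. The right side therefore has $L^2$ norm at most $\sqrt2\,\kappa L\|x-x'\|$.

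By (5), $\langle h,(\phi(U')-\phi(U))m\rangle=\langle K\phi(U)h,\phi(U')m\rangle$. Also $\|\phi(U')m\|^2\le\|m\|_{\phi(U')}^2/\delta$. Apply Cauchy–Schwarz over the minibatches and over $k$ with weights $\pi_{k-1}$. ∎

We also need a coarse bound, which follows from the momentum error recursion used in [8]. Put
$$\eta=\frac{\alpha L}{(1-\beta_1)\delta},\qquad\nu=\frac{\alpha(1-\beta_1)n\sigma^2}{\delta},\qquad B=\Delta+\nu T .$$
The stepsize condition of Theorem 2 says that $\kappa\eta\le1/4$.

**Lemma 4.** *If $\eta\le1/4$, then*
$$\alpha\sum_{t=1}^T\mathbb E\Big[\|h_t\|_{P_t}^2+\|m_t\|_{P_t}^2+\frac{\|m_t-h_{t+1}\|^2}\delta\Big]\le CB,$$
*and moreover $\mathbb E\|h_{T+1}\|^2\le CLB$ and $\mathbb E\|m_T\|^2\le CLB/\eta$.*

*Proof.* Let $D_t=(\alpha/\delta)\mathbb E\|m_t-h_{t+1}\|^2$, $Y_t=\alpha\mathbb E\|m_t\|_{P_t}^2$ and $Y=\sum_{t=1}^TY_t$. The error $e_t=m_t-h_t$ equals $\beta_1(m_{t-1}-h_t)+(1-\beta_1)\zeta_t$. Since $\mathbb E\|\zeta_t\|^2\le n\sigma^2$,
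$$(\alpha/\delta)\,\mathbb E\|e_t\|^2\le\beta_1^2D_{t-1}+(1-\beta_1)\nu.\tag{7}$$
Young's inequality gives
$$\|m_t-h_{t+1}\|^2\le(2-\beta_1)\|e_t\|^2+\frac{2}{1-\beta_1}\|h_{t+1}-h_t\|^2 .$$
Also $\|h_{t+1}-h_t\|^2\le L^2\alpha^2\|m_t\|_{P_t}^2/\delta$ and $(2-\beta_1)\beta_1\le1$. Hence
$$D_t\le\beta_1D_{t-1}+2(1-\beta_1)(\nu+\eta^2Y_t).$$
From $\|h_1\|^2\le2L\Delta$ we get $D_0\le2\eta(1-\beta_1)\Delta$. Summing over $t$,
$$\sum_{t=0}^{T-1}D_t+\frac{D_T}{1-\beta_1}\le2B+\frac Y8.\tag{8}$$

Next, $2\langle h_t,P_tm_t\rangle=\|h_t\|_{P_t}^2+\|m_t\|_{P_t}^2-\|e_t\|_{P_t}^2$. Since $\alpha L/\delta\le1/4$, smoothness gives
$$f(x_{t+1})\le f(x_t)-\frac\alpha2\|h_t\|_{P_t}^2-\frac{3\alpha}8\|m_t\|_{P_t}^2+\frac\alpha{2\delta}\|e_t\|^2 .$$
Sum this inequality and use (7) and (8):
$$\mathbb Ef(x_{T+1})-\inf f+\frac\alpha2\sum_t\mathbb E\|h_t\|_{P_t}^2+\frac38Y\le2B+\frac Y{16}.$$
So each term on the left is at most $CB$, and then so is the left side of (8). This proves the first claim.

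The second claim follows from $\|h_{T+1}\|^2\le2L(f(x_{T+1})-\inf f)$. Finally, $D_T\le C(1-\beta_1)B$ means that $\mathbb E\|m_T-h_{T+1}\|^2\le CLB/\eta$, which gives the third. ∎

### A.4 Proof of Theorem 2

Apply Theorem 1 with $S_t=\alpha\mathcal W(x_t,V_t)/(1-\beta_1)$. By (6),
$$\bar W_t=\alpha\Pi_t,\qquad s_{t+1}=\frac{\alpha\beta_1}{1-\beta_1}\Pi_{t+1}m_t,\qquad R_t=\frac{\alpha\beta_1}{1-\beta_1}\big(\mathcal W^+(x_{t+1},V_t)-\mathcal W^+(x_t,V_t)\big).$$
In particular $R_t=0$ when $\beta_1=0$. With all sums over $1\le t\le T$, put
$$X=\alpha\sum_t\mathbb E\|h_t\|_{\Pi_t}^2,\qquad Z=\alpha\sum_t\mathbb E\|m_t\|_{\Pi_{t+1}}^2,\qquad a=\frac1T\sum_t\mathbb E\|h_t\|_{\rm avg}.$$

**Step 1: bounding $X$.** Write $m_t=h_{t+1}+(m_t-h_{t+1})$ and use $\Pi_{t+1}\preceq I/\delta$. Lemma 4 gives
$$Z\le2X+\frac{2\alpha}{\delta}\mathbb E\|h_{T+1}\|^2+CB\le2X+CB .$$
We also have
$$\|x_{t+1}-x_t\|\le\frac{\alpha\|m_t\|_{P_t}}{\sqrt\delta},\qquad\|s_{t+1}\|\le\frac{\alpha\|m_t\|_{\Pi_{t+1}}}{(1-\beta_1)\sqrt\delta},\qquad\frac L2\|s_{T+1}\|^2\le\frac{\eta^2\|m_T\|^2}{2L}.$$
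Cauchy–Schwarz and Lemmas 3 and 4 then give
$$\mathcal A\le C\eta\big(B+\sqrt{BZ}\big),\qquad\sum_t\mathbb E|\langle h_t,R_tm_t\rangle|\le C\kappa\eta\sqrt{BZ}.$$
Insert these bounds and Lemma 2 into (2):
$$X\le\Delta+C\kappa\eta\big(B+\sqrt{BX}\big)+\frac{3\alpha nT\theta\sigma^2a}{\delta^2}.$$
By Young's inequality, $C\kappa\eta\sqrt{BX}\le X/2+C^2\kappa^2\eta^2B/2$. Moreover $\kappa\eta\le1/4$ and $\eta\nu=n\alpha^2L\sigma^2/\delta^2$. Therefore
$$\frac X{n\alpha T}\le C\Big(\frac\Delta{n\alpha T}+\frac{\kappa\alpha L\sigma^2}{\delta^2}+\frac{\theta\sigma^2a}{\delta^2}\Big).\tag{9}$$

**Step 2: part (ii).** Every block of $U_k(x_t,V_{t-1})$ has norm at most $G^2$, so $\Pi_t\succeq I/(G+\delta)$. Let $q=T^{-1}\sum_t\mathbb E\|h_t\|^2$. Then $q\le(G+\delta)X/(\alpha T)$ and $a\le\sqrt{q/n}$. Substitute into (9) and solve the resulting quadratic inequality for $\sqrt q$.

**Step 3: part (i).** Let $v_{t,i}$ be the trace of $V_t$ on layer $i$. On this layer, the expected trace of $U_k(x_t,V_{t-1})$ given the past is at most $v_{t-1,i}+\|h_{t[i]}\|^2+\sigma^2$. The function $u\mapsto(\delta+\sqrt u)^{-1}$ is convex and decreasing. By Jensen's inequality, $\Pi_t\succeq I/z_{t,i}$ on layer $i$, where
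$$z_{t,i}=\delta+\sigma+\sqrt{v_{t-1,i}}+\|h_{t[i]}\|.$$
We show that
$$\sum_{t,i}\mathbb Ez_{t,i}\le Cn\kappa^2\delta T.\tag{10}$$

Put $w_{t,i}=(\delta^2+v_{t,i})^{1/2}$. On layer $i$ we have $P_t\succeq I/(\sqrt2\,w_{t,i})$. The condition on $T$ gives $B\le n\alpha\kappa^2\delta T$, so Lemma 4 yields
$$\sum_{t,i}\mathbb E\frac{\|h_{t[i]}\|^2}{w_{t,i}}\le Cn\kappa^2\delta T.\tag{11}$$
Since $w_{t,i}^2-\beta_2w_{t-1,i}^2=(1-\beta_2)(\delta^2+\|g_{t[i]}\|^2)$ and $w_{t,i}\ge\delta$,
$$(w_{t,i}-\delta)-\sqrt{\beta_2}\,(w_{t-1,i}-\delta)\le(1-\beta_2)\Big(\delta+\frac{2\|h_{t[i]}\|^2}{w_{t,i}}+\frac{2\|\zeta_{t[i]}\|^2}\delta\Big).$$
Sum over $t$, using $w_{0,i}=\delta$ and $1-\beta_2\le2(1-\sqrt{\beta_2})$. Together with (11), this gives $\sum_{t,i}\mathbb Ew_{t,i}\le Cn\kappa^2\delta T$. Now (10) follows from $\sqrt{v_{t,i}}\le w_{t,i}$ and $\|h_{t[i]}\|\le w_{t,i}+\|h_{t[i]}\|^2/w_{t,i}$.

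By Cauchy–Schwarz and (10),
$$(nTa)^2\le\Big(\sum_{t,i}\mathbb E\frac{\|h_{t[i]}\|^2}{z_{t,i}}\Big)\Big(\sum_{t,i}\mathbb Ez_{t,i}\Big)\le\frac X\alpha\cdot Cn\kappa^2\delta T .$$
With (9), this becomes
$$a^2\le C\kappa^2\Big(\frac{\delta\Delta}{n\alpha T}+\frac{\kappa\alpha L\sigma^2}\delta+\frac{\theta\sigma^2}\delta\,a\Big).$$
Solving for $a$ proves (i). ∎

### A.5 Technical Lemma for the Lower Bounds

For $\mu>0$, let $F(x)=Lx^2/2$ if $|x|\le\mu/L$, and $F(x)=\mu|x|-\mu^2/(2L)$ otherwise. This function is convex, its derivative is $L$-Lipschitz, and $|F'|\le\mu$.

**Lemma 5.** *Let $(\zeta_t)$ be a scalar noise sequence. Let $u_t=m_t/(\sqrt{v_t}+\delta)$ be the Adam direction computed from the inputs $y_t=\mu+\zeta_t$. Suppose that $\limsup_TT^{-1}\sum_{t\le T}u_t<0$ almost surely. Then there is $J\ge0$ with the following property. For every $\alpha>0$, Adam started at $x_1=\mu/L+\alpha J$ with $g_t=F'(x_t)+\zeta_t$ satisfies $\mathbb E|F'(x_t)|\ge\mu/2$ for all $t$.*

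*Proof.* The supremum of $\sum_{t\le T}u_t$ over $T\ge0$ is almost surely finite. Choose $J$ so that it is at most $J$ with probability at least $1/2$. On that event, induction gives $x_t=x_1-\alpha\sum_{k<t}u_k\ge\mu/L$ and $g_t=y_t$ for all $t$. Hence $F'(x_t)=\mu$ for all $t$. ∎

The initial gap in this lemma is $F(x_1)=\mu^2/(2L)+\alpha\mu J$.

### A.6 Proof of Theorem 3

**The noise.** Put $c=1-\beta_2$, $p=c/4$ and $\Gamma=\sigma/\sqrt p$. Let $N$ be a sum of $M$ independent Bernoulli$(p/M)$ variables, and let $\zeta=\Gamma(N-p)$. Then $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le\sigma^2$. Moreover $\zeta$ is an average of $M$ i.i.d. centered terms, each of variance at most $M\sigma^2$.

Write $y(N)=\mu+\Gamma(N-p)$. Since $\theta\le\sqrt c$, we have $\mu\le p\Gamma=\sigma\sqrt c/2$. Therefore
$$|y(0)|\le\Gamma/4,\qquad3\Gamma/4\le y(1)\le\Gamma,\qquad\mathbb Ey(N)^2\le5\sigma^2/4 .$$
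In particular $y(N)^2$ is increasing in $N$, and $y(1)^2-y(0)^2\ge\Gamma^2/2$.

**The mean direction.** Let $N_0,N_1,\dots$ be independent copies of $N$. The stationary moments are
$$m=\sum_k\pi_k\,y(N_k),\qquad v=\sum_kc\beta_2^k\,y(N_k)^2 .$$
They satisfy
$$\mathbb E[\phi(v)m]\le\frac\mu\delta+\Gamma\sum_k\pi_k\,\mathbb E[\phi(v)(N_k-p)].\tag{12}$$
Fix $k$. Let $v'$ be $v$ without its $k$th summand, and put $\psi(N)=\phi(v'+c\beta_2^ky(N)^2)$, which is non-increasing in $N$. Adding the covariances with the $M$ Bernoulli variables gives
$$\mathbb E[\phi(v)(N_k-p)]=-p\,(1-p/M)\,\mathbb E[\psi(N')-\psi(N'+1)],$$
where $N'\sim\mathrm{Binomial}(M-1,p/M)$ is independent of $v'$.

The events $\{N'=0\}$ and $\{v'\le5\sigma^2\}$ are independent, and each has probability at least $3/4$. On their intersection, the two arguments of $\phi$ lie in $[0,9\sigma^2]$ and differ by at least $2\sigma^2\beta_2^k$. On $(0,9\sigma^2]$ we have
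$$|\phi'|\ge\frac1{6\sigma(\delta+3\sigma)^2}\ge\frac1{54\,\sigma\kappa^2\delta^2}.$$
Using also $1-p/M\ge3/4$, we obtain
$$\Gamma\,\mathbb E[\phi(v)(N_k-p)]\le-\frac{\sigma\sqrt c}2\Big(\frac34\Big)^3\frac{\sigma\beta_2^k}{27\kappa^2\delta^2}=-\frac{\sqrt c\,\sigma^2\beta_2^k}{128\,\kappa^2\delta^2}.$$
Since $\sqrt c\sum_k\pi_k\beta_2^k=\theta$, inequality (12) gives
$$\mathbb E[\phi(v)m]\le\frac{\theta\sigma^2}{\kappa^2\delta^2}\Big(\frac1{150}-\frac1{128}\Big)<0 .$$

**Conclusion.** Take i.i.d. copies $\zeta_t$ of $\zeta$. The inputs $y_t$ are bounded, so the moments started at zero differ from their stationary versions by quantities that tend to zero uniformly. The same is then true of $u_t$. By the ergodic theorem, $T^{-1}\sum_{t\le T}u_t\to\mathbb E[\phi(v)m]<0$ almost surely, and Lemma 5 applies.

Finally, choose one coordinate in each layer and let $f$ be the sum of $F$ over these coordinates. Start each of them at $\mu/L+\alpha J$, and add the same noise $\zeta_t$ to each of them and to no other coordinate. The chosen coordinates lie in different blocks, so each follows the scalar recursion. Assumptions 1 and 2 hold, and $\|\nabla f(x_t)\|_{\rm avg}$ equals the scalar value of $|F'|$. When $M=1$ we have $\|g\|_{\max}\le\mu+(1-p)\Gamma\le\Gamma$. ∎

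### A.7 Proof of Proposition 1

Write $\beta=\beta_1$ and set $\mu=\sqrt{1-\beta}\,\sigma^2/(2500\delta)$, so that $\mu\le\sigma/2$. Let $\epsilon_t$ be independent uniform signs. Starting from $z_0=0$, define
$$\tau_t=\begin{cases}\sigma&\text{if }z_{t-1}>0,\\\sigma/2&\text{otherwise,}\end{cases}\qquad\zeta_t=\tau_t\epsilon_t,\qquad z_t=\beta z_{t-1}+(1-\beta)\zeta_t .$$
In the notation of Lemma 5,
$$u_t=\frac{(1-\beta^t)\mu+z_t}{\delta+\tau_t+\mu\epsilon_t}.$$
Put $\chi(\tau)=\mathbb E(\delta+\tau+\mu\epsilon_1)^{-1}$ and $\chi_\pm=\frac12(\chi(\sigma/2)\pm\chi(\sigma))$. Since $\sigma\le\delta$ and $\mu\le\sigma/2$, we have $\chi_-\ge\sigma/(20\delta^2)$. The sign $\epsilon_t$ is negatively correlated with the reciprocal of the denominator, so
$$\mathbb E_{t-1}u_t\le\frac\mu\delta+\beta\chi(\tau_t)z_{t-1}=\frac\mu\delta+\beta\chi_+z_{t-1}-\beta\chi_-|z_{t-1}|.\tag{13}$$

A bar will denote the average over $t\le T$. All variables are bounded, so by the martingale strong law we may replace each term of such an average by its conditional expectation, with an almost sure error $o(1)$. The conditional moments are
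$$\mathbb E_{t-1}z_t=\beta z_{t-1},\qquad\mathbb E_{t-1}z_t^2=\beta^2z_{t-1}^2+(1-\beta)^2\tau_t^2,$$
$$\mathbb E_{t-1}z_t^4=\beta^4z_{t-1}^4+6\beta^2(1-\beta)^2\tau_t^2z_{t-1}^2+(1-\beta)^4\tau_t^4 .$$
Up to $o(1)$, they give
$$\bar z=0,\qquad\frac{(1-\beta)\sigma^2}8\le\overline{z^2}\le(1-\beta)\sigma^2,\qquad\overline{z^4}\le7(1-\beta)^2\sigma^4 .$$
By Hölder's inequality,
$$\overline{|z|}\ge\big(\overline{z^2}\big)^{3/2}\big(\overline{z^4}\big)^{-1/2}\ge\frac{\sigma\sqrt{1-\beta}}{60}-o(1).$$
Averaging (13) and using $\beta\ge1/2$, we conclude that almost surely
$$\limsup_T\bar u\le\frac\mu\delta-\frac{\sqrt{1-\beta}\,\sigma^2}{2400\,\delta^2}<0 .$$
Lemma 5 completes the proof. ∎
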